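# A Fourth-Root Law for Spectral Clustering with Quantum Fidelity Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum fidelity kernels tend to concentrate, so that a typical entry has a small value $1/K$. We ask how many runs of the feature map are needed for spectral clustering of $M$ points in this regime. For nearly regular graphs with a spectral gap, the answer is $\tilde\Theta(MK^{1/4})$ whenever $K\le M^{4/5}$. By comparison, algorithms that read kernel entries need $\Omega(MK)$ entries, or $\Omega(MK^{1/2})$ queries to exact entries in superposition. Algorithms that only prepare and measure feature states need $\Omega(MK^{1/2})$ runs. For every $K$, we show that $\tilde O(M^{4/3})$ calls to the indexed embedding suffice. The algorithm uses no ansatz and outputs the Fiedler vector classically. It reuses one reservoir of feature states for all data points, reading it with a weak measurement built from the Jucys–Murphy element.

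## 1. Introduction

Spectral clustering splits a dataset using the second eigenvector of a graph Laplacian. When the edge weights are fidelities between quantum feature states [2], all information about the graph is paid for in runs of the feature map. Kim, Park and Rhee [1] proposed compact circuits that estimate Laplacian quadratic forms without evaluating individual entries, and argued that this aggregate access saves kernel queries. Their analysis concerns the estimation and optimization of a variational objective. It leaves open how many runs are needed to recover the clusters, and whether aggregate access beats every entrywise method.

The obstacle is concentration [3]. If typical entries are $1/K$, estimating one vertex degree to constant relative error takes about $K^2$ SWAP tests, $K$ inversion tests, or $K^{1/2}$ steps of amplitude estimation. We show that the entire clustering problem can be solved with $K^{1/4}$ runs per point. This paper makes three contributions.

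- **An optimal algorithm.** We compute the Fiedler vector with about $MK^{1/4}+K^{3/2}$ runs of single-point feature circuits. The first term is necessary even for algorithms that query the dataset in superposition.
- **Separations between access models.** The algorithm is polynomially cheaper than every entrywise method. It is also polynomially cheaper than every method assembled from the circuits of [1], whatever the ansatz or optimizer.
- **A reusable estimator.** We weakly measure how many of $N$ registers hold a given state, at a cost governed by a second moment of a sum of swaps. We bound the accumulated back-action well enough to run the power method from a random start.

Section 2 describes the model and the algorithm. Section 3 states the theorems and compares them with earlier work. Section 4 gives their consequences, and Section 5 lists what remains open. The proofs are in the appendices.

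## 2. Methods

### 2.1 Preliminaries and notation

- **Kernel graph.** Point $i$ has an $n$-qubit feature state $|\varphi_i\rangle=U_i|0\rangle$ with projector $P_i$. Put
$$A_{ij}=\operatorname{tr}P_iP_j,\qquad d_i=\tau+\sum_jA_{ij},\qquad D=\operatorname{diag}(d_i).$$
Here $\tau\in[0,M]$ is a known regularizer [5]. Ordinary spectral clustering has $\tau=0$.

- **Target.** Let $z$ be the unit vector along $D^{1/2}\mathbf 1$, and put
$$B=(I-zz^T)D^{-1/2}AD^{-1/2}(I-zz^T).$$
Then $0\preceq B\preceq I$. We seek its top unit eigenvector $u$, given a lower bound $\Delta$ on the gap between its two largest eigenvalues. For $\tau=0$, $u$ is the Fiedler vector of the symmetric Laplacian, and $D^{-1/2}u$ maximizes the objective of [1] for a large enough penalty.

- **Concentration.** We are given $K\in[1,M]$ and $R\ge1$ with
$$\min_i d_i\ge M/K,\qquad \frac1M\sum_i d_i\le RM/K. \tag{1}$$
The graph is *nearly regular* if $R=O(1)$.

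- **Access.** A *point call* applies $U_i$ or $U_i^\dagger$ for a classically chosen $i$. An *indexed call* applies $U_{\varphi,\mathcal D}=\sum_i|i\rangle\langle i|\otimes U_i$, its complex conjugate, or the inverse of either. Controlled versions are allowed. An indexed call is *fresh* if it applies $U_{\varphi,\mathcal D}$ or its conjugate to a new data register in the state $|0\rangle$. All circuits in [1] use only fresh calls.

- **Asymptotics.** $\tilde O$ hides polylogarithmic factors. $O^*$ hides factors polynomial in $R$, $1/\varepsilon$, $1/\Delta$ and $\log M$, where $\varepsilon$ is the target accuracy.

### 2.2 Estimators and workflow

A kernel matrix–vector product with nonnegative weights is, up to scaling, a list of numbers $\langle\varphi_i|\rho|\varphi_i\rangle$, where $\rho$ is a mixture of feature states. We prepare a *reservoir* $\rho^{\otimes N}$ once and use it for the whole list.

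For $P=|\psi\rangle\langle\psi|$, let $\hat\nu=\sum_{b=1}^NP^{(b)}$ count the reservoir registers in the state $\psi$. The **Gaussian count** of width $w$ is the instrument with Kraus operators
$$(2\pi w^2)^{-1/4}\exp\!\big(-(y-\hat\nu)^2/4w^2\big),\qquad y\in\mathbb R. \tag{2}$$
Equivalently, take a Gaussian pointer with position variance $w^2$ and momentum $s$, apply $e^{-is\hat\nu}$, and read the position.

The back-action of this measurement is simple, since $e^{-is\hat\nu}=(e^{-isP})^{\otimes N}$. The measurement also needs few calls. With a probe register $0$,
$$\hat\nu=\langle\psi|_0\,X\,|\psi\rangle_0,\qquad X=\sum_{b=1}^N\mathrm{SWAP}_{0b}, \tag{3}$$
and functions of the Jucys–Murphy element $X$ require no calls at all.

A **sweep** performs Gaussian counts for randomly chosen data points on a single reservoir. The algorithm has four stages.

1. Estimate all degrees by sweeps.
2. Sample $O^*(K)$ landmarks.
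3. Run the power method on the landmarks, using sweeps for the products.
4. Extend the result to all $M$ points with two more sweeps.

## 3. Theoretical Analysis

### 3.1 Call complexity

**Theorem 1 (upper bound).** *Under (1), a quantum algorithm outputs, with probability at least $2/3$, a classical vector $v$ with $\min_\pm\|v\pm u\|\le\varepsilon$. It can be implemented with either*

- *(a) $O^*(MK^{1/4}+K^{3/2})$ point calls, or*
- *(b) $O^*(MK^{1/4}+(MK)^{2/3})\le O^*(M^{4/3})$ indexed calls.*

*The number of other gates is polynomial in $M,n,R,1/\varepsilon$ and $1/\Delta$.*

**Theorem 2 (lower bounds).** *There is a constant $C$ such that the following holds for $C\le K\le M/(C\ln M)$. Consider datasets satisfying (1) with $\tau=0$, $R=25$, $\Delta=1/100$ and $n=O(\log M)$, whose graphs have two connected components. Labeling $99\%$ of the points by component with probability $2/3$ requires*

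- *(a) $\Omega(MK^{1/4})$ indexed calls;*
- *(b) $\Omega(MK^{1/2})$ calls, if all calls are fresh;*
- *(c) $\Omega(MK^{1/2})$ queries, given only quantum queries to exact entries of $A$;*
- *(d) $\Omega(MK)$ queries, given only classical queries to exact entries of $A$.*

*The same bounds hold for the task of Theorem 1 when $\varepsilon$ is a small enough constant.*

Theorem 1 is proved in Appendices A–C, and Theorem 2 in Appendix D.

### 3.2 Comparison with earlier methods

(i) **Entrywise methods.** Nyström approximation [8] and Lanczos iteration on evaluated entries fall under Theorem 2(d). Given exact entries in superposition, the algorithms of Apers and de Wolf [6] and of Chen, Gilyén and de Wolf [7] find extremal eigenvectors with about $M^{3/2}$ queries. They fall under Theorem 2(c).

(ii) **Aggregate estimators.** The circuits of [1] fall under Theorem 2(b). Gil-Fuster et al. [4] show that one weighted kernel sum costs $\Theta(\|\alpha\|_1/\varepsilon)$ calls in the worst case, and ask about speedups for training. Applying amplitude estimation [9] to each point separately costs about $MK^{1/2}$ indexed calls for the degrees alone.

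(iii) **Collective measurements.** Sentís et al. [10] cluster copies of two unknown states. Hung and Tsai [11] estimate sums of fidelities by measuring Jucys–Murphy elements on copies. Reusing copies through noisy counting is standard in shadow tomography [12, 13]. Any method that only consumes copies of feature states falls under Theorem 2(b).

| Access | Cost per point for constant $R,\Delta,\varepsilon$ |
|---|---|
| Exact entries, classical queries | $\Omega(K)$ |
| Exact entries, quantum queries | $\Omega(K^{1/2})$ |
| Fresh calls, arbitrary measurements | $\Omega(K^{1/2})$ |
| Point calls or indexed calls, $K\le M^{4/5}$ | $\tilde\Theta(K^{1/4})$ |

Several ingredients are borrowed. The dyadic decomposition follows Montanaro's mean estimator [14], and we use spectral amplification [15, 16]. The noisy power method is due to Hardt and Price [17], and [7] combines it with Gaussian-error quantum estimators. The last stage is a Nyström extension [8]. The lower bounds use the adversary method [18, 19].

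The new ingredients are the count circuit and the analysis of a sweep. Ordinary mean estimation would reflect about the probe and the reservoir together, at a cost of order $N$ calls per reflection. Our circuit reflects about the probe only.

## 4. Results

**The fourth-root law.** Fix $R\ge25$, $\Delta\le1/100$ and a small $\varepsilon$. For $C\le K\le M^{4/5}$ we have $K^{3/2}\le MK^{1/4}$, so Theorems 1(a) and 2(a) match. Spectral clustering then costs
$$\tilde\Theta(MK^{1/4})$$
calls, and superposition over the data index saves at most logarithmic factors. This range covers all nearly regular graphs with degrees at least $M^{1/5}$.

**Irregular datasets.** Let $\kappa=M^{-2}\sum_{ij}A_{ij}\ge2^{-n}$ be the mean kernel value. Choose $\tau\in[1,M]$ within a constant factor of the mean degree $M\kappa$, as is customary in regularized spectral clustering. Then (1) holds with $K=M/\tau$ and $R=O(1)$. Hence $O^*(M\kappa^{-1/4}+\kappa^{-3/2})$ point calls suffice, with no assumption other than the gap.

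**Origin of the exponent.** The mean feature state $\rho$ has $\operatorname{tr}\rho^2=\kappa\approx1/K$, so $\|\rho\|\lesssim K^{-1/2}$. With a large enough reservoir, a Gaussian count resolves an overlap $p\approx1/K$ using about $\sqrt{\|\rho\|/p}\lesssim K^{1/4}$ calls. Conversely, a cluster can consist of states that share only one component, of amplitude $K^{-1/4}$. That component must then be detected for almost every point.

## 5. Conclusions

Aggregate access to a fidelity kernel is provably stronger than entrywise access for spectral clustering. Reaching the optimal cost requires more than state preparation and measurement, but inverse single-point circuits and quantum memory are enough.

The results have three limitations. For $K>M^{4/5}$ our bounds do not match: near $K=M$, the exponent of $M$ for indexed calls lies between $5/4$ and $4/3$. We have not optimized the dependence on $R$, $\varepsilon$ or $\Delta$. Finally, we count black-box calls to the feature map. The auxiliary circuits have polynomial size but are large, so a saving in total gates requires an expensive feature map.

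## Appendix A. The count circuit

Throughout, $\delta$ is a sufficiently small inverse polynomial in the parameters. We describe pointers as continuous variables. A grid of polynomial size reproduces them to error $\delta$.

We use three results of [16, Theorems 30, 58 and 31]. Given a block-encoding of $Y$, one can do the following to error $\delta$.

- **(Q1)** Multiply all singular values at most $1/(2\gamma)$ by $\gamma$, keeping the singular vectors, with $\tilde O(\gamma)$ uses.
- **(Q2)** Apply $e^{itY^\dagger Y}$ with $\tilde O(1+|t|)$ uses.
- **(Q3)** If the singular values avoid a given interval of length $g$, block-encode the projector onto the left or right singular vectors above it, with $\tilde O(1/g)$ uses.

Let $\mathcal H_\Lambda$ be the sum of those Schur–Weyl components of the reservoir whose Young diagram $\lambda$ has at most $\Lambda$ rows and at most $\Lambda$ columns. Gaussian counts preserve $\mathcal H_\Lambda$.

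**Lemma 3.** *Suppose one call prepares $\psi$. On inputs supported on $\mathcal H_\Lambda$, the instrument (2) can be implemented to error $\delta$. The number of calls is determined by the measurement record. In the error-free process its mean is*
$$\tilde O\Big(1+w^{-1}\sqrt{N+\Lambda(\langle\hat\nu\rangle+w)}\Big).$$

*Proof.* **Step 1: compressions commute.** Write $f_\psi=\langle\psi|_0f(X)|\psi\rangle_0$. This operator commutes with permutations of the reservoir, and with $V^{\otimes N}$ for every unitary $V$ fixing $\psi$.

By Schur–Weyl duality and the branching rule [21], this joint action is multiplicity-free. Its blocks are labeled by pairs $(\lambda,\mu)$ such that $\lambda/\mu$ is a horizontal strip. Every $f_\psi$ is therefore a scalar on each block. In particular, $\hat\nu$ takes the value $\nu=|\lambda/\mu|$, which is at most $\Lambda$ within $\mathcal H_\Lambda$.

**Step 2: the second moment.** The identity $\mathrm{SWAP}_{0b}\mathrm{SWAP}_{0c}=\mathrm{SWAP}_{0c}\mathrm{SWAP}_{bc}$ gives
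$$\langle\psi|X^2|\psi\rangle=N+\sum_{b<c}(P^{(b)}+P^{(c)})\,\mathrm{SWAP}_{bc}=N+T-T^\perp+\binom{\hat\nu}{2},$$
where
$$T=\sum_{b<c}\mathrm{SWAP}_{bc},\qquad T^\perp=\sum_{b<c}(I-P^{(b)})(I-P^{(c)})\,\mathrm{SWAP}_{bc}.$$
On the block $(\lambda,\mu)$, $T$ equals the sum of the contents (column minus row) of the boxes of $\lambda$ [20]. The operator $T^\perp$ sums the transpositions of the registers orthogonal to $\psi$, so it equals the content sum of $\mu$. Each box of $\lambda/\mu$ has content at most $\Lambda$. Hence, on $\mathcal H_\Lambda$,
$$\langle\psi|X^2|\psi\rangle\preceq N+2\Lambda\hat\nu. \tag{4}$$

**Step 3: simulation under a promise.** Suppose the input is supported on $\hat\nu\le\nu_0$, and put $\sigma^2=N+2\Lambda\nu_0$. We implement $e^{-is\hat\nu}$ for $|s|\le s_0$.

The eigenvalues of $X$ are contents of boxes addable to $\lambda$ [20], so they are integers in $[-\Lambda,\Lambda]$. For each power of two $q\le\Lambda$ and each sign, let $f^{q,\pm}(x)=|x|/2q$ if $q\le\pm x<2q$, and $0$ otherwise. By (3) and (4), on the promised subspace
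$$\hat\nu=\sum_{q,\pm}\pm2q\,f^{q,\pm}_\psi,\qquad 0\preceq f^{q,\pm}_\psi\preceq\sigma^2/q^2 .$$
The summands commute, so we may exponentiate them one at a time.

Since $X$ is a sum of $N$ swaps and has integer spectrum, phase estimation block-encodes $\sqrt{f^{q,\pm}(X)}$ with polynomially many gates and no calls. One call therefore block-encodes $Y=\sqrt{f^{q,\pm}(X)}\,(|\psi\rangle\otimes I)$, and $Y^\dagger Y=f^{q,\pm}_\psi$.

Put $t_0=2qs_0$, $a=\sigma^2/q^2+1/t_0$ and $\gamma=\max\{1,1/(2\sqrt a)\}$. Amplify $Y$ by $\gamma$ using (Q1), skipping this if $\gamma=1$. Then apply (Q2) for time at most $t_0/\gamma^2$. Both steps respect the singular spaces of $Y$, so blocks outside the promise play no role. The cost is
$$\tilde O(\gamma+t_0/\gamma)=\tilde O\big(1+s_0\sigma+\sqrt{s_0\Lambda}\big).$$
Only the rotation angles depend on $s$, so the circuit can be controlled on $s$ without further calls.

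The pointer momentum has variance $1/4w^2$, so we may truncate it at $s_0=\tilde O(1/w)$. Under the promise, the count thus costs $\tilde O\big(1+w^{-1}\sqrt{N+\Lambda(\nu_0+w)}\big)$.

**Step 4: removing the promise.** Let $J\ge0$ be minimal with $2^Jw\ge N$. Perform counts of widths $w_j=2^jw'$ for $j=J,\dots,0$, where $w'\in[w,2w]$ is chosen so that $\sum_jw_j^{-2}=w^{-2}$. Call the outcomes $y_j$.

Use $\nu_0=N$ in round $J$. In round $j<J$, use $\nu_0=|y_{j+1}|+Cw_{j+1}\sqrt{\log((J+1)/\delta)}$. All ideal Kraus operators are functions of $\hat\nu$, so a Gaussian tail bound shows that the weight violating any promise is at most $\delta^2$. In round $j$ the mean of $\nu_0$ is at most $\langle\hat\nu\rangle+\tilde O(w_j)$. Jensen's inequality gives the stated cost.

Report $y=w^2\sum_jy_j/w_j^2$. We have
$$\sum_j\frac{(y_j-\hat\nu)^2}{w_j^2}=\frac{(y-\hat\nu)^2}{w^2}+\sum_j\frac{(y_j-y)^2}{w_j^2}.$$
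Discarding the residuals $y_j-y$ therefore leaves exactly the instrument (2). ∎

**Lemma 4.** *If $\|\rho\|\le r$ and $\Lambda=\lceil30(Nr+\sqrt N)+\log_2(2/\delta)\rceil$, then $\rho^{\otimes N}$ has weight at least $1-\delta$ on $\mathcal H_\Lambda$.*

*Proof.* The diagram $\lambda$ is distributed as the RSK shape of a word of $N$ independent letters drawn from the spectrum of $\rho$ [22]. Its first row is the length of the longest weakly increasing subsequence. Its first column is the length of the longest strictly decreasing one.

A fixed set of $\Lambda$ positions is weakly increasing with probability
$$\frac1{\Lambda!}\sum_{\pi\in S_\Lambda}\ \prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}\rho^{|c|}\le\frac1{\Lambda!}\prod_{k<\Lambda}(1+kr),$$
and is strictly decreasing with no larger probability. By a union bound, the weight outside $\mathcal H_\Lambda$ is at most $2\big(e^2N(1+\Lambda r)/\Lambda^2\big)^\Lambda\le2^{1-\Lambda}$. ∎

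By these lemmas, any sequence of $L$ counts on $\rho^{\otimes N}$ is implemented to total error $O(L\delta)$. From now on we analyze the error-free process.

If earlier outcomes are ignored, the reservoir is always a mixture of states $(V\rho V^\dagger)^{\otimes N}$. Let $p\le r$ be the mean of $\langle\psi|V\rho V^\dagger|\psi\rangle$. Since $(p+\zeta)/\sqrt N\le1/N+rp+\zeta^2$, a count of width $N\zeta$ has mean cost
$$\tilde O\Big(1+\frac1{\zeta\sqrt N}+\frac{\sqrt{r(p+\zeta)}}{\zeta}\Big). \tag{5}$$

## Appendix B. Sweep estimators

### B.1 Matrix–vector products

A *frame* is a list $Q_i=c_iP_i$, $i=1,\dots,m$, of weighted feature projectors. We require $K\le m$ and known weights $0<c_i\le\sqrt{K/m}$. We also require that the map $Fv=\sum_iv_iQ_i$ has norm at most $1$ into Frobenius norm. Its adjoint is $(F^*Y)_i=\operatorname{tr}Q_iY$. With $S=\sum_iQ_i^2=Fc$, every matrix $Y$ satisfies
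$$\sum_i|\operatorname{tr}Q_iY|^2\le\|Y\|_F^2,\qquad\text{and}\qquad\|S\|_F\le\sqrt K. \tag{6}$$

The input to a sweep is an operator $H\succeq0$ with $\|H\|_F\le1$ and known trace $h\in(0,\sqrt K]$, such that one call prepares $H/h$. If $v\ge0$ and $0<\|v\|\le1$, then $Fv$ is such an input for any frame. To prepare it, sample $i$ with probability $v_ic_i/h$ and call $U_i$.

Fix $\eta\in(0,1)$, and put $\ell=\lceil\ln(m/\delta)\rceil$, $L=\ell m$ and $\xi=\eta/\sqrt m$. Prepare $(H/h)^{\otimes N}$ and draw independent uniform indices $i_1,\dots,i_L$. At step $k$, count $P_{i_k}$ with width $N\xi/(hc_{i_k})$, and multiply the outcome by $hc_{i_k}/N$ to obtain $y_k$.

Coordinate $i$ of the output is the value obtained at the first visit to $i$. All indices are visited with probability at least $1-\delta$. On that event let $e$ be the output minus $F^*H$, and otherwise set $e=0$.

**Proposition 5.**

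- *(a) A sweep makes $\tilde O\big(N+mK/(\eta\sqrt N)+mK^{1/4}/\eta\big)$ point calls on average.*
- *(b) If $N\ge\ell\sqrt m\,K^{3/4}/\eta^2$, then $\mathbb E\|e\|^2\le9\ell\eta^2$.*
- *(c) If $m^{-1/2}\le x\le1$ and $N\ge\ell m^{5/4}/(\eta^2\sqrt x)$, then (b) applies, and $\mathbb E\langle a,e\rangle^2=O(\eta^2x^2)$ for every fixed unit vector $a$.*

*Proof.* Step $k$ applies $W_k^{\otimes N}$, where $W_k=e^{-it_kQ_{i_k}}$ and $t_k$ is the rescaled pointer momentum. The $t_k$ are independent centered Gaussians of variance
$$\omega^2=\frac{h^2}{4\xi^2N^2}\le\frac{Km}{4\eta^2N^2}.$$
Put $V_k=W_{k-1}\cdots W_1$ and $H_k=V_kHV_k^\dagger$. Both are independent of $i_k$.

**(a)** Use (5) with $r=1/h$ and $\zeta=\xi/(hc_i)$. If $i_k=i$, step $k$ costs
$$\tilde O\Big(1+\frac{K}{\eta\sqrt N}+\frac{\sqrt{c_i(\mathbb E\operatorname{tr}Q_iH_k+\xi)}}{\xi}\Big).$$
By (6), the average of $\operatorname{tr}Q_iH_k$ over $i$ is at most $m^{-1/2}$. The last term therefore averages to $O(K^{1/4}/\eta)$.

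**Back-action.** The map $\Phi(Y)=\mathbb E\,W_1YW_1^\dagger$ is a contraction in Frobenius norm. It is self-adjoint because $t_1$ is symmetric. For Hermitian $Y$,
$$2\langle Y,(I-\Phi)Y\rangle=\mathbb E\|W_1YW_1^\dagger-Y\|_F^2\le\omega^2\,\mathbb E\|[Q_{i_1},Y]\|_F^2\le\frac{4\omega^2}m\operatorname{tr}SY^2 .$$
Thus $\|I-\Phi\|\le2\omega^2\sqrt K/m$. Since $I-\Phi^k\preceq k(I-\Phi)$, we also have
$$\mathbb E\|V_kYV_k^\dagger-Y\|_F^2=\mathbb E\|V_k^\dagger YV_k-Y\|_F^2\le4\ell\omega^2\operatorname{tr}SY^2. \tag{7}$$

**Error decomposition.** Fix the indices and real coefficients $\alpha_k$. Put
$$Z=\sum_k\alpha_kV_k^\dagger Q_{i_k}V_k,\qquad Z_0=\sum_k\alpha_kQ_{i_k}.$$
Let $\hat x_k$ be the rescaled initial pointer positions, each of variance $\xi^2$. In the Heisenberg picture, the measured quantity $\sum_k\alpha_k(y_k-\operatorname{tr}Q_{i_k}H)$ is the operator
$$\sum_k\alpha_k\hat x_k+\Big(\frac hN\sum_bZ^{(b)}-\operatorname{tr}HZ\Big)+\operatorname{tr}H(Z-Z_0).$$
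Apply it to a purification of the initial state. The last two terms are diagonal in the momenta. For fixed momenta, the middle term is a sum of $N$ independent centered observables. The triangle inequality bounds the second moment by
$$3\Big(\xi^2\|\alpha\|^2+\frac hN\,\mathbb E\operatorname{tr}HZ^2+\mathbb E\,|\operatorname{tr}H(Z-Z_0)|^2\Big). \tag{8}$$

**(b)** Apply (8) to each single step, average over the indices, and sum over $k$. Using (6) and then (7),
$$\mathbb E\|e\|^2\le3\ell\Big(\eta^2+\frac KN+\max_k\mathbb E\|H_k-H\|_F^2\Big)\le3\ell\Big(\eta^2+\frac KN+4\ell\omega^2\sqrt K\Big).$$
Each term in the last bracket is at most $\eta^2$.

**(c)** Take $\alpha_k=a_{i_k}$ at first visits and $\alpha_k=0$ otherwise. The hypothesis gives
$$\omega\le\frac{\eta\sqrt x}{2\ell m^{1/4}},\qquad\sqrt{h/N}\le\eta\,x^{1/4}m^{-3/8}.$$
The first term of (8) is at most $\eta^2/m\le\eta^2x^2$.

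For the second term, $\operatorname{tr}HZ^2\le\|Z\|_F^2$ and $\|Z_0\|_F\le1$. By Cauchy–Schwarz and (7),
$$\mathbb E\|Z-Z_0\|_F^2\le\sum_k\mathbb E\|V_k^\dagger Q_{i_k}V_k-Q_{i_k}\|_F^2\le4\ell^2\omega^2\operatorname{tr}S^2\le x\sqrt m .$$
So the square root of the second term is at most $\eta x^{1/4}m^{-3/8}(1+\sqrt x\,m^{1/4})\le2\eta x$.

For the third term, let $O_j=\sum_{i\notin\{i_1,\dots,i_j\}}a_iQ_i$, so that $\|O_j\|_F\le1$. When all indices are visited, summation by parts gives
$$\operatorname{tr}H(Z-Z_0)=\sum_{j=1}^L\operatorname{tr}O_j(H_{j+1}-H_j)=\sum_{j=1}^L\operatorname{tr}O_{j-1}(H_{j+1}-H_j).$$
The second equality holds because $O_{j-1}-O_j$ commutes with $W_j$. We bound the last sum without conditioning on the visits.

Both $O=O_{j-1}$ and $H_j$ are determined by the steps before $j$. The conditional mean of the $j$th term is $\langle O,(\Phi-I)H_j\rangle$, of modulus at most $2\omega^2\sqrt K/m$. Expanding $W_j=I+(e^{-it_jc_{i_j}}-1)P_{i_j}$ bounds the modulus of the term itself by
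$$2|t_j|\,|\operatorname{tr}Q_{i_j}H_jO|+t_j^2\,|\operatorname{tr}Q_{i_j}H_j|\,|\operatorname{tr}Q_{i_j}O|.$$
By (6), its conditional second moment is at most $(8\omega^2+6\omega^4)/m\le14\omega^2/m$. Martingale differences are orthogonal, so the sum has root mean square at most
$$2\ell\omega^2\sqrt K+\sqrt{14\ell}\,\omega=O(\eta x).\qquad∎$$

Stopping each sweep at a suitable multiple of its mean cost turns the cost bounds into worst-case bounds, by Markov's inequality.

### B.2 Degrees

**Proposition 6.** *If $1/\eta_0=O^*(1)$, then all degrees can be estimated to relative error $\eta_0$, with probability $0.99$, using $O^*(MK^{1/4}+(MK)^{2/3})$ point calls.*

*Proof.* Let $\rho=M^{-1}\sum_jP_j$ and $p_i=\operatorname{tr}P_i\rho$, so that $d_i=\tau+Mp_i$. By (1), $\operatorname{tr}\rho^2\le R/K$, and hence $\|\rho\|\le r:=\sqrt{R/K}$. Put $\ell=\lceil\ln(M/\delta)\rceil$, $L=\ell M$, $\zeta=\eta/K$ and
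$$N=\big\lceil\sqrt{Lr}\,K/\eta^2+(MK)^{2/3}\big\rceil .$$
On $\rho^{\otimes N}$, perform counts of width $N\zeta$ at $L$ independent uniform indices. The overlap in (5) averages to at most $\operatorname{tr}\rho^2$. Since $K\le M$, the total cost is as claimed whenever $1/\eta=O^*(1)$.

Now $W_k=e^{-it_kP_{i_k}}$, where $t_k$ has standard deviation $\omega=1/(2N\zeta)$. Hence $\mathbb EW_k=I-(1-e^{-\omega^2/2})\rho$, and
$$\mathbb E\|(V_k^\dagger-I)\varphi_i\|^2=2\langle\varphi_i|I-(\mathbb EW_1)^{k-1}|\varphi_i\rangle\le L\omega^2p_i .$$
The disturbed overlap $p'=\|\sqrt\rho\,V_k^\dagger\varphi_i\|^2$ therefore satisfies
$$\mathbb E(\sqrt{p'}-\sqrt{p_i})^2\le rL\omega^2p_i\le\eta^2p_i.$$

Given $i_k=i$, the outcome divided by $N$ has the law of $\mathrm{Bin}(N,p')/N$ plus Gaussian noise of variance $\zeta^2$, mixed over $V_k$. Also $N\ge K/\eta^2$. By Chebyshev's inequality, the error is $O(\eta\sqrt\ell)(p_i+1/K)$ except with probability $1/(20\ell)$.

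Point $i$ is visited $\ell$ times on average, so with probability at least $0.9$ it is visited and every visit is this accurate. Finally, $p_i+1/K\le2d_i/M$. Take $\eta$ to be a small multiple of $\eta_0/\sqrt\ell$, and take medians over $O(\log M)$ independent runs. ∎

## Appendix C. Proof of Theorem 1

Let $\eta_0=c\,\varepsilon\Delta^2$ for a small constant $c$.

**Stage 1: degrees.** Obtain estimates $\hat d_i$ from Proposition 6. The operators $Q_i=P_i/(2\sqrt{\hat d_i})$ form a frame with $\|F\|^2\le1/2$. Define $\hat z$ from the estimated degrees, and put $\Pi=I-\hat z\hat z^T$ and $T=F\Pi$. Then
$$\|4T^*T-B\|=O(\eta_0). \tag{9}$$

**Stage 2: landmarks.** Draw $m=\lceil CK\ln(2M)/\eta_0^2\rceil$ independent uniform indices $j_1,\dots,j_m$. Let $F'$ have columns $\sqrt{M/m}\,Q_{j_a}$, and let $z'_a=\sqrt{M/m}\,\hat z_{j_a}$.

The random vector $\sqrt M(Q_j,\hat z_j)$ has squared norm $O(K)$ and lies in a space of dimension at most $M+1$. Its second-moment operator has norm at most $2$. By the matrix Bernstein inequality [23], the empirical second moment of $m$ samples is within $\eta_0$ of it with probability $0.99$. Reading off the blocks,
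$$\|F'F'^*-FF^*\|\le\eta_0,\qquad\|F'z'-F\hat z\|\le\eta_0,\qquad\big|\|z'\|^2-1\big|\le\eta_0 .$$
In particular, $F'$ is a frame. Let $\Pi'$ project orthogonally to $z'$, and put $T'=F'\Pi'$. Then
$$\|T'T'^*-TT^*\|=O(\eta_0). \tag{10}$$
By (9) and (10), the matrix $G=T'^*T'$ has top gap at least $g=\Delta/8$. Let $u'$ be its top unit eigenvector, so $\Pi'u'=u'$.

**Stage 3: power method.** Fix $x\in[m^{-1/2},1]$. Suppose we have a unit vector whose overlap with $u'$ is at least $x_0=x/O^*(1)$ in modulus, with $x_0\le1/2$. We supply such vectors below.

To apply $G$ to a unit vector $v$, split $\Pi'v$ into its positive and negative parts $v_\pm$. Sweep the landmark frame on each nonzero $F'v_\pm$, subtract the outputs, and apply $\Pi'$. Use
$$N=\big\lceil\ell m^{5/4}/(\eta^2\sqrt x)+m^{4/3}\big\rceil.$$
The result is $Gv+e$, which we normalize. We run $O(g^{-1}\log(1/(x_0\eta_0)))$ iterations. By Proposition 5 and Markov's inequality, some choice $\eta=1/O^*(1)$ ensures, with probability $0.99$, that every iteration has
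$$\|e\|\le g\eta_0/8,\qquad|\langle u',e\rangle|\le gx_0/4 .$$

Let $t$ be the tangent of the angle between $v$ and the line of $u'$, and let $\mu_1\ge\mu_2$ be the top eigenvalues of $G$. While the overlap is at least $x_0$, the next tangent is at most
$$\frac{\mu_2t+(g\eta_0/8)(1+t)}{\mu_1-g/4}\le(1-g/2)\max\{t,\eta_0\}.$$
So the overlap stays at least $x_0$, and the final vector $v'$ is within $O(\eta_0)$ of $\pm u'$. By Proposition 5(a), the number of point calls in this stage is
$$O^*\big(K^{5/4}/\sqrt x+K^{4/3}\big). \tag{11}$$

**Stage 4: extension.** Let $\mu=\|B\|/4\ge\Delta/4$. The operator $F'u'/\sqrt{\mu_1}$ is the top unit eigenvector of $T'T'^*$. The Davis–Kahan theorem, applied to (10) and then to (9), gives
$$\min_\pm\|\Pi F^*F'v'\pm\mu u\|=O(\eta_0/\Delta).$$
Sweep the full frame $F$ on the inputs $F'v'_\pm$, with $N=\lceil\ell\sqrt MK^{3/4}/\eta^2+(MK)^{2/3}\rceil$ and a suitable $\eta=1/O^*(1)$. By Proposition 5, this gives $F^*F'v'$ to error $\eta_0$ with probability $0.99$, using $O^*(MK^{1/4}+(MK)^{2/3})$ point calls. Apply $\Pi$ and normalize. The final error is $O(\eta_0/\Delta^2)\le\varepsilon$.

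**Starting vector for (a).** A uniformly random unit vector has overlap $\Omega(m^{-1/2})$ with probability $0.99$. With $x=m^{-1/2}$, the cost (11) is $O^*(K^{3/2})$. Part (a) follows because
$$(MK)^{2/3}=(MK^{1/4})^{2/3}(K^{3/2})^{1/3}\le MK^{1/4}+K^{3/2}.$$

**Starting vector for (b).** With $x=m^{-1/6}$, the cost (11) is $O^*(K^{4/3})\le O^*((MK)^{2/3})$. It remains to reach this overlap with $O^*(K^{4/3})$ indexed calls.

Let $c'_a$ be the weights of the landmark frame. We adapt the adjacency circuit of [1]. On input $|a\rangle$, prepare $|\varphi_{j_a}\rangle|\bar\varphi_{j_a}\rangle$, attach the amplitude $c'_a\sqrt{m/K}\le1$ using an ancilla, and project the index onto its uniform superposition. With two calls, this block-encodes
$$Y=K^{-1/2}\sum_ac'_a\,|\varphi_{j_a}\rangle|\bar\varphi_{j_a}\rangle\langle a|,\qquad(Y\Pi')^\dagger(Y\Pi')=G/K .$$
The top two singular values of $Y\Pi'$ differ by at least $g/(2\sqrt K)$. So for at least one of $O(1/g)$ equally spaced thresholds in $[0,K^{-1/2}]$, (Q3) block-encodes $u'u'^T$ with $\tilde O(\sqrt K/g)$ calls.

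Choose a uniformly random subspace $E\subset\mathbb R^m$ of dimension $k=\lceil m^{2/3}\rceil$. With probability $0.99$, $\|\Pi_Eu'\|=\Omega(\sqrt{k/m})$. Applying (Q3) to $\Pi_Eu'u'^T$ block-encodes the projector onto $\Pi_Eu'$, at a further factor $\tilde O(\sqrt{m/k})$.

By [7, Theorem 4.6], a rank-one projector in dimension $k$ can be learned to any constant operator-norm error, with high probability, from $\tilde O(k)$ uses of its block-encoding. Taking the top eigenvector of the real part of the estimate gives a unit vector in $E$ with overlap $\Omega(m^{-1/6})$ with $u'$. The cost is $O^*(\sqrt{kmK})=O^*(K^{4/3})$.

Run this procedure for every threshold, and normalize a standard Gaussian combination of the $O(1/g)$ resulting unit vectors. With probability $0.9$, the overlap is $\Omega(\sqrt g\,m^{-1/6})$, as required.

In both cases the failure probabilities sum to less than $1/3$, and all auxiliary circuits have polynomial size. ∎

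## Appendix D. Proof of Theorem 2

All named basis vectors below are orthonormal and orthogonal to $|0\rangle$. We use Doeblin's bound: if every row of a stochastic matrix dominates $\beta$ times one fixed distribution, then its nontrivial eigenvalues have modulus at most $1-\beta$.

**Family 1.** Let $a=\sqrt{5/K}$, and give point $i$ with label $b\in\{0,1\}$ the state
$$|\varphi_{i,b}\rangle=\sqrt a\,|g_b\rangle+\sqrt{1-a}\,|e_i\rangle .$$
Fix $\lfloor M/4\rfloor$ known points of each label. The remaining labels $x_i$ are hidden, independent and uniform. The graph consists of two cliques of size at least $M/5$, with edge weight $5/K$. All degrees lie in $[M/K,6M/K]$. Doeblin's bound within each clique gives a gap of at least $1/6$.

**Family 2.** Let $k=\lfloor K/10\rfloor$, $s=\lfloor M/4k\rfloor$ and $a=k^{-1/2}$. There are $2k$ types $j$, each with a label $b(j)$, and $k$ types per label. Each type has $s$ known *anchors* in the state
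$$\sqrt a\,|g_{b(j)}\rangle+\sqrt{1-a}\,|e_j\rangle.$$
Every other point has an independent uniform hidden type $x_i$ and the state $|e_{x_i}\rangle$.

The mean number of hidden points of a type is at most $1.5s$, and $s\ge2C\ln M$. So with probability $0.99$, no type has more than $3s$ hidden points. In that case all degrees lie in $[s/2,5s]\subset[M/K,25M/K]$.

From any vertex, the random walk then reaches an anchor in one step with probability at least $1/10$. From an anchor, its next step dominates $1/5$ times the uniform distribution on the anchors of that label. Doeblin's bound for two steps gives a gap of at least $1-\sqrt{0.98}\ge1/100$.

**Reduction to guessing labels.** In both families, $u_i$ has modulus $\Theta(M^{-1/2})$ and its sign identifies the component. For a small constant $\varepsilon$, an $\varepsilon$-approximation to $\pm u$ therefore labels $99\%$ of the points correctly. A majority vote on the known points fixes the names of the two labels.

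There are $M'\ge M/2$ hidden points. A successful algorithm thus guesses a random hidden label with average error at most $1/3+0.02+0.01<0.4$.

Let $x^i$ be obtained from $x$ by replacing $x_i$ with a uniform value of the opposite label. The pair $(x,x^i)$ is exchangeable. For a quantum algorithm with purified state $\Psi_x$, define
$$\mathcal W=\sum_i\mathbb E\,\langle\Psi_x|\Psi_{x^i}\rangle .$$
Initially $\mathcal W=M'$. If the final error probabilities on label $i$ are $\epsilon$ under $x$ and $\epsilon'$ under $x^i$, the final overlap is at most $\sqrt{\epsilon(1-\epsilon')}+\sqrt{\epsilon'(1-\epsilon)}$. By Cauchy–Schwarz, at the end
$$|\mathcal W|\le2\sqrt{0.24}\,M'<0.98M'.$$
For (a)–(c), it remains to bound the change in $\mathcal W$ caused by one query.

**(a)** Use Family 1, and let $U_{i,b}$ be the reflection exchanging $|0\rangle$ and $|\varphi_{i,b}\rangle$. It equals its own inverse and its own conjugate, and $\|U_{i,0}-U_{i,1}\|\le4\sqrt a$. Let $\Pi_i$ project onto query index $i$. One call changes $\mathcal W$ by at most
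$$4\sqrt a\sum_i\mathbb E\,\|\Pi_i\Psi_x\|\,\|\Pi_i\Psi_{x^i}\|\le4\sqrt a\sum_i\mathbb E\|\Pi_i\Psi_x\|^2\le4\sqrt a .$$
Hence $\Omega(M/\sqrt a)=\Omega(MK^{1/4})$ calls are needed.

**(b)** In Family 1, a fresh call multiplies the index-$i$ part of $\langle\Psi_x|\Psi_{x^i}\rangle$ by $\langle\varphi_{i,0}|\varphi_{i,1}\rangle=1-a$. The same calculation bounds the change in $\mathcal W$ by $a$. Hence $\Omega(M/a)=\Omega(MK^{1/2})$ calls are needed.

**(c)** Use Family 2. Let $\Pi_{i,j}$ project onto queries that pair $i$ with another point of type $j$. This projector is the same under $x$ and $x^i$, and $\sum_{i,j}\Pi_{i,j}\preceq2I$. The two oracles differ only on the ranges of $\Pi_{i,x_i}$ and $\Pi_{i,x^i_i}$. By exchangeability, one query changes $\mathcal W$ by at most
$$4\sum_i\mathbb E\,\|\Pi_{i,x^i_i}\Psi_x\|\,\|\Pi_{i,x^i_i}\Psi_{x^i}\| .$$
Given $x$, the type $x^i_i$ is uniform over $k$ values. So the expected squares of the first factors sum to at most $2/k$, while those of the second factors sum to at most $2$. By Cauchy–Schwarz the change is at most $8/\sqrt k$. Hence $\Omega(MK^{1/2})$ queries are needed.

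**(d)** Use Family 2, and fix the algorithm's randomness so that its average error is below $0.4$. If the transcripts on $x$ and $x^i$ agree, one of the two guesses for label $i$ is wrong. So the transcripts differ with probability at least $0.2$, averaged over $i$.

At the first difference, both runs make the same query. Either the run on $x$ pairs $i$ with a point of type $x^i_i$, or the run on $x^i$ pairs $i$ with a point of type $x_i$. If $q_i$ is the mean number of queries involving $i$, each of these events has probability at most $q_i/k$. An algorithm making $q$ queries has $\sum_iq_i\le2q$. Therefore $0.2M'\le4q/k$, and $q=\Omega(MK)$. ∎
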